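# A Reed–Mallett–Brennan Rule for MVDR Beamforming in Compound Gaussian Clutter Plus Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study minimum variance distortionless response (MVDR) beamforming from $L$ snapshots of $N$-dimensional compound Gaussian clutter plus white Gaussian noise. The textures are independent and identically distributed (i.i.d.), positive and of finite mean. We construct a reweighted covariance estimator, tuned by hold-out validation, whose beamformer attains at least a fraction $1-\kappa N/L-o(1)$ of the optimal signal-to-interference-plus-noise ratio (SINR), with probability tending to one as $L\to\infty$. The constant $\kappa$ is explicit and depends only on the texture distribution. Under mild limits on $N$ and the noise level, the guarantee is uniform over all clutter covariance matrices and steering vectors. A version with shrinkage covers $L<N$. A minimax bound, tight as $N/L\to0$, shows that no beamformer obeys this rule with a smaller constant. In contrast, for every nonconstant texture, the shrinkage Tyler's estimator with identity target has a worst-case SINR loss that persists with unlimited training and oracle tuning.

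## I. Introduction

The MVDR beamformer must be learned from training snapshots, and its design begins with the question of how many are needed. For Gaussian disturbance, Reed, Mallett and Brennan (RMB) [2] showed that inverting the sample covariance matrix (SCM) retains a fraction of about $1-N/L$ of the optimal SINR, whatever the covariance matrix (CM). Thus $2N$ snapshots suffice for a 3 dB loss.

Radar clutter is often compound Gaussian: each snapshot is Gaussian with a random power, called its texture [3]. The usual remedy is Tyler's estimator [4] or the shrinkage Tyler's estimator (STE) [5], which remove the textures by normalization. Random matrix theory has been used to choose the shrinkage factor for both the SCM [6] and the STE [7]. Xie, He, Tong, Li and Xi [1] choose it by cross-validating the output power of the beamformer, and report performance close to that of the best factor.

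A receiver also adds thermal noise, which the texture does not scale. This is the model of the radar experiment in [1, Sec. V-B]. The sum is in general not elliptically distributed, and Tyler's estimator loses its invariance to the textures (see, e.g., [8]). A strong snapshot now shows the clutter more clearly, while a weak one is mostly noise. It is therefore unclear whether the STE is the right family to tune, and what replaces the RMB rule.

Earlier work on this model mainly concerns low-rank clutter. It includes likelihood-based subspace estimators that favor strong snapshots [9], [10], perturbation analysis of low-rank filters [11], and Cramér–Rao bounds [12]. Selecting snapshots by power is an established practice [13], and optimal sample weights are known for heteroscedastic principal component analysis [14]. Cheng, Chen and Song [15] recently gave local minimax bounds on the SINR loss in regular models of fixed dimension, and attained them in two Gaussian models. To our knowledge, no RMB rule is available for arbitrary clutter plus noise when $N$ is comparable to $L$.

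This paper gives such a rule for i.i.d. positive textures of finite mean. The contributions are as follows.

- We construct a beamformer that asymptotically retains a fraction $1-\kappa N/L$ of the optimal SINR, uniformly under Assumption 1 below. It is not given the clutter CM, the noise power, the textures or their distribution. With shrinkage, an effective dimension replaces $N$, and the benchmark is the beamformer built from the true CM with the same loading (Theorem 1).
- We prove that $\kappa$ cannot be reduced by any beamformer, even one that observes the textures. When $N/L\to c$, the minimax loss is within a universal factor of $\min(1,\kappa c)$, and the factor tends to one as $c\to0$ (Theorem 2 and Corollary 1).
- We prove that, for nonconstant textures, no tuning makes the STE beamformer with identity target consistent in all scenes. For Gamma textures of shape at most one, its loss can exceed any number of decibels (Theorem 3).

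Section II sets up the model, Section III presents the beamformer, and Section IV gives the two negative results. Section V evaluates the constants and Section VI concludes. Proofs are in the appendices.

## II. Problem Formulation

### A. Mathematical Model

The target-free training snapshots are
$$
\mathbf y_l=\sqrt{\tau_l}\,\mathbf c_l+\mathbf n_l\in\mathbb C^N,\qquad l=1,\dots,L, \tag{1}
$$
where $\mathbf c_l\sim\mathcal{CN}(\mathbf 0,\mathbf C)$, $\mathbf n_l\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ and $\tau_l\sim F$ are all independent. Throughout, $F$ is a fixed distribution on $(0,\infty)$ with finite mean, normalized to $\mathbb E\tau=1$. The disturbance CM is $\mathbf R=\mathbf C+\sigma^2\mathbf I$. For a known steering vector $\mathbf s\ne\mathbf 0$, define
$$
\mathrm{SINR}(\mathbf w)=\frac{|\mathbf w^{\mathrm H}\mathbf s|^2}{\mathbf w^{\mathrm H}\mathbf R\mathbf w},\qquad
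\mathrm{SL}(\mathbf w)=\frac{\mathrm{SINR}(\mathbf w)}{\mathbf s^{\mathrm H}\mathbf R^{-1}\mathbf s}\in[0,1].
$$

If a fraction $a$ of the mean power in some direction is clutter, the relative power of a snapshot in that direction is $u_a(\tau)=1-a+a\tau$. The constant in our rule is defined by
$$
\mathcal I(a,b)=\mathbb E\,\frac{\tau^2}{u_a(\tau)u_b(\tau)},\qquad
\kappa=\sup_{0<a<1}\frac1{\mathcal I(a,a)} . \tag{2}
$$

### B. Covariance Matrix Estimators

The shrinkage SCM adds a loading matrix $\mathbf T\succeq\mathbf 0$ to the SCM. We absorb the shrinkage factor into $\mathbf T$. The corresponding beamformer for known $\mathbf R$, and its effective dimension, are
$$
\mathbf w_{\mathbf T}=\frac{(\mathbf R+\mathbf T)^{-1}\mathbf s}{\mathbf s^{\mathrm H}(\mathbf R+\mathbf T)^{-1}\mathbf s},\qquad
d_{\mathbf T}=\mathrm{Tr}\big(\mathbf R(\mathbf R+\mathbf T)^{-1}\big).
$$
For $\mathbf T=\mathbf 0$ these are the optimal beamformer and $N$.

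The STE with identity target and factor $\rho\in[0,1]$ is a positive-definite solution of
$$
\widehat{\mathbf R}_\rho=(1-\rho)\frac NL\sum_{l=1}^L\frac{\mathbf y_l\mathbf y_l^{\mathrm H}}{\mathbf y_l^{\mathrm H}\widehat{\mathbf R}_\rho^{-1}\mathbf y_l}+\rho\mathbf I . \tag{3}
$$

## III. Reweighted SCM Validated for MVDR Beamforming

### A. Choice of the Weights

We first motivate the estimator with the textures known. Suppose $n$ snapshots are used, and let a bar denote an average over them. If weights $\psi_l\ge0$ satisfy $\overline{\psi\tau}=1$, then $\overline{\psi\mathbf y\mathbf y^{\mathrm H}}+\sigma^2(1-\bar\psi)\mathbf I$ is unbiased for $\mathbf R$.

Inversion distorts these weights in high dimensions. A weight $\omega_l$ acts in the inverse like $\omega_l/(1+\omega_l\delta u_a(\tau_l))$ [16], where $\delta=d_{\mathbf T}/n$ and $a=\mathrm{Tr}(\mathbf C(\mathbf R+\mathbf T)^{-1})/d_{\mathbf T}$. Undoing the distortion gives
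$$
\widehat{\mathbf R}=\frac1n\sum_{l=1}^n\frac{\psi_l\,\mathbf y_l\mathbf y_l^{\mathrm H}}{1-\delta\psi_lu_a(\tau_l)}+\sigma^2(1-\bar\psi)\mathbf I+\mathbf T. \tag{4}
$$
Both the denominators and $1-\bar\psi$ may be negative. To allow zero denominators too, we define the beamformer by the following linear system in $(\mathbf w,\mathbf z,\mu)$:
$$
\begin{aligned}
\big(\mathbf T+\sigma^2(1-\bar\psi)\mathbf I\big)\mathbf w+\sum_l\sqrt{\psi_l/n}\;z_l\mathbf y_l&=\mu\mathbf s,\\
\sqrt{\psi_l/n}\;\mathbf y_l^{\mathrm H}\mathbf w-\big(1-\delta\psi_lu_a(\tau_l)\big)z_l&=0\quad(l\le n),\\
\mathbf s^{\mathrm H}\mathbf w&=1.
\end{aligned} \tag{5}
$$
When no denominator vanishes, this says that $\widehat{\mathbf R}\mathbf w\propto\mathbf s$.

The analysis in Appendix B bounds the fractional loss by $\delta\max\{\mathbb E\psi^2u_a,\ \mathbb E\psi^2u_a\tau\}$. The next lemma minimizes this quantity. Put
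$$
f_{a,b}(\tau)=\frac{\tau}{u_a(\tau)u_b(\tau)}. \tag{6}
$$

**Lemma 1.** *The constant $\kappa$ is finite and $1\le\kappa\le\mathbb E\tau^2$, with $\kappa=1$ only if $\tau$ is constant. For each $a\in(0,1]$ there is $b\in(0,1)$ such that $\psi=f_{a,b}/\mathcal I(a,b)$ satisfies*
$$
\mathbb E\psi\tau=1,\qquad \mathbb E\psi^2u_a=\mathbb E\psi^2u_a\tau=\frac1{\mathcal I(a,b)}\le\kappa . \tag{7}
$$
*No other function with $\mathbb E\psi\tau=1$ has a smaller value of $\max\{\mathbb E\psi^2u_a,\mathbb E\psi^2u_a\tau\}$.*

*Proof:* See Appendix A. ∎

For $a,b\in(0,1)$, the function (6) decays like Tyler's weight $1/\tau$ for strong snapshots, but it also vanishes for weak ones.

### B. Validation Choice of the Parameters

Let $m=\lceil\sqrt L\rceil$ and $n=L-m$, and let $\mathbf S$ be the SCM of the first $n$ snapshots. Write
$$
\mathbf G=(\mathbf S+\mathbf T)^{-1},\qquad \mathbf G_l=(\mathbf S-\mathbf y_l\mathbf y_l^{\mathrm H}/n+\mathbf T)^{-1}.
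$$
Given a trial noise power $\hat\sigma^2$, we estimate the textures by
$$
\gamma_l=\frac1n\max\big\{\mathbf y_l^{\mathrm H}\mathbf G_l\mathbf y_l-\hat\sigma^2\,\mathrm{Tr}\,\mathbf G,\ 0\big\},\qquad \hat\tau_l=\gamma_l/\bar\gamma . \tag{8}
$$
Following [1], we choose the parameters by out-of-sample output power. Here that power is unweighted and is measured on a hold-out set.

> **Algorithm 1: The validated reweighted beamformer**
>
> **Input:** The snapshots, $\mathbf s$, and a finite list $\mathcal T$ of loading matrices.
>
> 1. Let $\mathbf T$ range over $\mathcal T$, let $\delta,a,b$ range over $\{1/L,\dots,(L-1)/L\}$, and let $\hat\sigma^2$ range over $\{e^{j/L}:j\in\mathbb Z,\ |j|\le L^2\}$.
> 2. For each choice, compute (8) and set $\hat\psi_l=f_{a,b}(\hat\tau_l)/\overline{\hat\tau f_{a,b}(\hat\tau)}$. Solve (5) with $\hat\tau_l,\hat\psi_l,\hat\sigma^2$ to obtain a candidate.
> 3. Add the MVDR beamformers of the matrices $\mathbf S/(1-\delta)+\mathbf T$, and the vector $\mathbf s/\|\mathbf s\|^2$. Discard candidates that are not uniquely defined.
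> 4. Return the candidate $\widehat{\mathbf w}$ that minimizes $\mathcal J_{\mathrm V}(\mathbf w)=\frac1m\sum_{l>n}|\mathbf w^{\mathrm H}\mathbf y_l|^2$.

### C. Performance Guarantee

**Assumption 1.** The list $\mathcal T$ is nonempty, deterministic and consists of positive-semidefinite matrices. Moreover, $N,|\mathcal T|\le\exp(L^{1/4})$ and $e^{-L}\le\sigma^2\le e^L$.

Nothing is assumed about the rank, spectrum or power of $\mathbf C\succeq\mathbf 0$.

**Theorem 1.** *For every $\varepsilon>0$, the probability that*
$$
\mathrm{SINR}(\widehat{\mathbf w})\ \ge\ \max_{\mathbf T\in\mathcal T}\Big(1-\frac{\kappa\,d_{\mathbf T}}L-\varepsilon\Big)\mathrm{SINR}(\mathbf w_{\mathbf T}) \tag{9}
$$
*tends to one as $L\to\infty$, uniformly over all $(N,\mathbf C,\sigma^2,\mathbf s,\mathcal T)$ satisfying Assumption 1. In particular, if $\mathbf 0\in\mathcal T$, then with probability tending to one,*
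$$
\mathrm{SL}(\widehat{\mathbf w})\ge1-\kappa N/L-\varepsilon. \tag{10}
$$

*Proof:* See Appendix B. ∎

Thus $2\kappa N$ snapshots asymptotically suffice for a 3 dB loss.

## IV. Limits of General Beamformers and of the STE

### A. Minimax Bound

Fix $\sigma^2=1$ and define
$$
\mathcal M(N,L)=\inf_{\mathbf w}\ \sup_{\mathbf C\succeq\mathbf 0,\ \mathbf s\ne\mathbf 0}\mathbb E\,[1-\mathrm{SL}(\mathbf w)].
$$
The infimum is over all measurable functions of the snapshots, $\mathbf s$, $F$ and the true textures.

**Theorem 2.** *For all $N\ge2$, $L\ge1$ and $a,\eta\in(0,1)$,*
$$
\mathcal M(N,L)\ge\frac1{1+4\eta^2}\left[\frac{L\,\mathcal I(a,a)}{(1-\eta)^2(N-1)}+\frac{\pi^2}{\eta^2a^2}\right]^{-1}. \tag{11}
$$

**Corollary 1.** *Let $\mathcal M_-(c)$ and $\mathcal M_+(c)$ be the lower and upper limits of $\mathcal M(N,L)$ as $L\to\infty$ with $N/L\to c\in(0,\infty)$. Then*
$$
\frac{\min(1,\kappa c)}{350}\le\mathcal M_-(c)\le\mathcal M_+(c)\le\min(1,\kappa c),\qquad
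\lim_{c\to0}\frac{\mathcal M_\pm(c)}{c}=\kappa .
$$
*Hence no beamformer satisfies the uniform guarantee (10) with a constant smaller than $\kappa$.*

*Proof:* See Appendix C for both statements. ∎

### B. The STE with Oracle Shrinkage

Suppose $\tau$ is not constant. For $\phi\in(0,1)$, let $g_\phi$ be the unique solution of
$$
\mathbb E\,(1-\phi+\phi g_\phi\tau)^{-1}=1. \tag{12}
$$
The left side decreases to zero as $g_\phi$ grows. By Jensen's inequality it exceeds one at $g_\phi=1$, so $g_\phi>1$.

**Theorem 3.** *Let $\tau$ be nonconstant, $\phi\in(0,1)$ and $\varepsilon>0$. Take $\sigma^2=1$ and $\mathbf C=N\mathbf P$, where $\mathbf P$ is an orthogonal projection of rank $\lfloor\phi N\rfloor$. For every sufficiently large fixed $N$ there is $\mathbf s$ such that, almost surely,*
$$
\limsup_{L\to\infty}\ \sup_{\rho}\ \mathrm{SL}\big(\widehat{\mathbf R}_\rho^{-1}\mathbf s\big)\le\frac{4g_\phi}{(1+g_\phi)^2}+\varepsilon. \tag{13}
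$$
*The supremum covers all $\rho\in[0,1]$ and all solutions of (3). Moreover, $\liminf_{\phi\to1}g_\phi\ge\mathbb E\tau^{-1}$. If $\mathbb E\tau^{-1}=\infty$, the right side of (13) can therefore be made arbitrarily small.*

*Proof:* See Appendix D. ∎

### C. Remarks

*Remark 1:* Tyler's normalization amplifies the noise in weak snapshots. In the scenes of Theorem 3, the STE therefore underestimates the clutter-to-noise ratio and forms nulls that are too shallow. Shrinking toward the identity cannot correct this.

*Remark 2:* If $\mathbf C$ has rank $r$ and $\mathbf T=\lambda\mathbf I$, then $d_{\mathbf T}\le r+N\sigma^2/(\sigma^2+\lambda)$. If $\mathbf s$ is outside the range of $\mathbf C$, then $\mathrm{SL}(\mathbf w_{\mathbf T})\to1$ as the nonzero eigenvalues of $\mathbf C$ grow. For sufficiently strong clutter and $\lambda\gg N\sigma^2/L$, (9) thus gives the rule with $r$ in place of $N$, even when $L<N$. We do not claim that $\kappa$ is optimal within this subclass.

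## V. Numerical Examples

The following values are obtained from the formulas, without simulation. Write $\chi(t)=\int_0^\infty e^{-x}(x+t)^{-1}dx$.

### A. Gamma Textures

For exponential textures and $t=(1-a)/a$,
$$
\mathcal I(a,a)=(1+t)^2\big[1+t-t(2+t)\chi(t)\big].
$$
The minimum is about $0.77$, so $\kappa\approx1.30$. About $2.6N$ snapshots thus asymptotically guarantee a loss of at most 3 dB in every scene. No amount of training guarantees this for the STE, since $\mathbb E\tau^{-1}=\infty$ for every Gamma shape $\nu\le1$. The large losses in (13) require clutter of high rank: for exponential textures and $\phi=1/2$, the bound is about $0.94$.

For the shape $\nu=4.5$ used in [1], $\mathbb E\tau^{-1}=9/7$. The resulting bound on the worst-case SL is $63/64$, a loss of only 0.07 dB.

### B. Inverse Gamma Textures

Let $1/\tau$ be Gamma with shape 2 and scale 1. With $t=a/(1-a)$,
$$
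\mathcal I(a,a)=(1+t)^2\big[(1+t)\chi(t)-1\big],
$$
which gives $\kappa\approx1.33$. Here $\mathbb E\tau^2=\infty$, so the SCM has infinite variance whenever $\mathbf C\neq\mathbf 0$. Also $\mathbb E\tau^{-1}=2$, so the worst-case SL of the STE is at most $8/9$ even with unlimited training.

## VI. Conclusion

In compound Gaussian clutter plus white noise, the RMB rule holds asymptotically with $L$ replaced by $L/\kappa$, and no smaller constant is possible. It is attained by discounting both weak and strong snapshots and correcting the noise level. Tuning the STE with identity target cannot attain it when the texture is nonconstant. The exact minimax loss at a fixed ratio $N/L$ remains open. We have also not obtained finite-sample rates, and the grid in Algorithm 1 is designed for the proof rather than for speed.

## Appendix A: Proof of Lemma 1

The ratio $\tau/u_a$ lies between $\tau$ and $1$. Hence $\mathcal I(a,a)\ge\mathbb E\min(\tau,1)^2>0$, and $\kappa$ is finite. Since $\tau/u_a\le1/a$, dominated convergence gives $\mathcal I(a,a)\to1$ as $a\to1$, so $\kappa\ge1$. By the Cauchy–Schwarz inequality, $1\le\mathcal I(a,a)\,\mathbb Eu_a^2\le\mathcal I(a,a)\,\mathbb E\tau^2$.

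If $\tau$ is constant, any $b$ works. Suppose it is not. Fatou's lemma gives
$$
\liminf_{a\to1}\frac{d}{da}\mathcal I(a,a)=\liminf_{a\to1}2\,\mathbb E\frac{\tau^2(1-\tau)}{u_a^3}\ge2(\mathbb E\tau^{-1}-1)>0,
$$
so $\kappa>1$.

For fixed $a\in(0,1]$, consider
$$
h(b)=\mathbb E\frac{\tau^2(\tau-1)}{u_au_b^2}.
$$
This function is continuous on $(0,1)$, and its integrand is nonincreasing in $b$. By monotone convergence, its limits at $0$ and $1$ are $\mathbb E[(\tau-1)\tau^2/u_a]$ and $\mathbb E[(\tau-1)/u_a]$, possibly infinite. The first is positive because $\tau^2/u_a$ is strictly increasing and $\mathbb E(\tau-1)=0$. The second is negative because $1/u_a$ is strictly decreasing. Thus $h(b)=0$ for some $b\in(0,1)$.

For this $b$ we have $\mathbb E\psi^2u_a=\mathbb E\psi^2u_a\tau$. Both therefore equal their convex combination $\mathbb E\psi^2u_au_b=1/\mathcal I(a,b)$. Since $u_au_b\le u_{(a+b)/2}^2$, this value is at most $\kappa$. Finally, every $\psi$ with $\mathbb E\psi\tau=1$ satisfies $1\le\mathcal I(a,b)\,\mathbb E\psi^2u_au_b$ by Cauchy–Schwarz. ∎

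## Appendix B: Proof of Theorem 1

We show that one candidate satisfies (9) and that validation finds a candidate asymptotically as good. Below, $K$ denotes constants independent of $L$, and "w.h.p." means with probability tending to one.

We use two results of Bandeira, Boedihardjo and van Handel [17, Thms. 2.8 and 2.10]. Let $\mathbf W=\mathbf W_0+\sum_ig_i\mathbf H_i$, with deterministic Hermitian $k\times k$ coefficients and i.i.d. real standard Gaussian $g_i$. Its free model is
$$
\mathbf W_{\rm f}=\mathbf W_0\otimes1+\sum_i\mathbf H_i\otimes(\ell_i+\ell_i^*).
$$
Here $\ell_i$ are the creation operators on the full Fock space with vacuum $\Omega$, so that $\ell_i^*\ell_j=\delta_{ij}$ and $\ell_i^*\Omega=0$. Put
$$
\varsigma^2=\Big\|\sum_i\mathbf H_i^2\Big\|,\qquad v^2=\max_{\|\mathbf M\|_F=1}\sum_i|\mathrm{Tr}\,\mathbf H_i\mathbf M|^2.
$$
The following hold with a universal constant $K_0$.

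- **(F1)** With probability at least $1-e^{-t^2}$, every eigenvalue of $\mathbf W$ is within $K_0(\sqrt{v\varsigma}\,(\log k)^{3/4}+vt)$ of the spectrum of $\mathbf W_{\rm f}$.
- **(F2)** For a unit vector $\mathbf e$ and $\mathbf Z\succ\mathbf 0$, the numbers $\mathbb E\,\mathbf e^{\mathrm H}(\mathbf W-\mathrm i\mathbf Z)^{-1}\mathbf e$ and $\langle\mathbf e\otimes\Omega,(\mathbf W_{\rm f}-\mathrm i\mathbf Z)^{-1}\mathbf e\otimes\Omega\rangle$ differ by at most $K_0v^2\varsigma^2\|\mathbf Z^{-1}\|^5$.

In our applications, the random part of $\mathbf W$ is $\left[\begin{smallmatrix}\mathbf 0&\mathbf X\\\mathbf X^{\mathrm H}&\mathbf 0\end{smallmatrix}\right]$, where $\mathbf X\in\mathbb C^{N\times n}$ has independent columns $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma_l)$ and
$$
\log N\le2n^{1/4},\quad\|\boldsymbol\Sigma_l\|\le\frac{K\log n}n,\quad\mathrm{Tr}\,\boldsymbol\Sigma_l\le K,\quad\Big\|\sum_l\boldsymbol\Sigma_l\Big\|\le K. \tag{14}
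$$
Then $\varsigma^2\le K$ and $v^2\le2\max_l\|\boldsymbol\Sigma_l\|$. The error in (F1) tends to zero for $t=\log n$, and so does the error in (F2) if $\|\mathbf Z^{-1}\|$ is bounded. For $\mathbf W_0=\mathbf 0$ we have $\|\mathbf W_{\rm f}\|\le2\varsigma$. Thus (14) also implies $\|\mathbf X\|\le K$ w.h.p.

We need three lemmas. The first handles the possibly indefinite system (5), by a Fock space factorization in the spirit of Lehner [18].

**Lemma 2.** *Assume (14) and fix $\theta\in(0,1)$. Suppose that a deterministic matrix $\mathbf D$ satisfies, for some unit vector $\mathbf v$,*
$$
\mathbf 0\preceq\mathbf D\preceq\mathbf I+\mathbf v\mathbf v^{\mathrm H},\qquad\sum_l\boldsymbol\Sigma_l\preceq K\mathbf D,\qquad\sum_l(\mathrm{Tr}\,\boldsymbol\Sigma_l)\boldsymbol\Sigma_l\preceq\theta\mathbf D.
$$
*Let*
$$
\mathbf W=\begin{bmatrix}\mathbf I-\sum_l\boldsymbol\Sigma_l&\mathbf X\\\mathbf X^{\mathrm H}&-\mathbf I+\mathrm{diag}(\mathrm{Tr}\,\boldsymbol\Sigma_l)\end{bmatrix},
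$$
*and let $\widehat{\mathbf W}$ be any random matrix with $\|\widehat{\mathbf W}-\mathbf W\|=o_P(1)$. Then $\|\widehat{\mathbf W}^{-1}\|\le K$ w.h.p. For a deterministic unit vector $\mathbf e\in\mathbb C^N$, the upper block $\mathbf x$ of $\widehat{\mathbf W}^{-1}(\mathbf e;\mathbf 0)$ satisfies*
$$
\mathbf e^{\mathrm H}\mathbf x=1+o_P(1),\qquad\mathbf x^{\mathrm H}\mathbf D\mathbf x\le\frac{\mathbf e^{\mathrm H}\mathbf D\mathbf e}{1-\theta}+o_P(1). \tag{15}
$$

*Proof:* By the resolvent identity it suffices to treat $\widehat{\mathbf W}=\mathbf W$. We identify $\mathbf e$ with $(\mathbf e;\mathbf 0)$. The positive map $\mathcal S(\mathbf M)=\sum_i\mathbf H_i\mathbf M\mathbf H_i$ acts on block-diagonal matrices by
$$
\mathcal S(\mathbf M_1\oplus\mathbf M_2)=\Big(\sum_l(\mathbf M_2)_{ll}\boldsymbol\Sigma_l\Big)\oplus\mathrm{diag}\big(\mathrm{Tr}\,\boldsymbol\Sigma_l\mathbf M_1\big).
$$
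Thus $\mathcal S^2$ acts on the upper block as $\Phi(\mathbf M)=\sum_l\mathrm{Tr}(\boldsymbol\Sigma_l\mathbf M)\boldsymbol\Sigma_l$. The hypotheses give $\Phi(\mathbf I)\preceq\theta\mathbf D$ and
$$
\Phi(\mathbf D)\preceq\Phi(\mathbf I)+\max_l\|\boldsymbol\Sigma_l\|\sum_l\boldsymbol\Sigma_l\preceq\theta_n\mathbf D,\qquad\theta\le\theta_n\to\theta.
$$
Hence $\Phi^j(\mathbf I)\preceq\theta_n^j\mathbf D$ for $j\ge1$. Since $\mathcal S$ is bounded and exchanges the two blocks, $\|\mathcal S^j(\mathbf I)\|\le K\theta_n^{j/2}$ for all $j$.

Let $\boldsymbol\Gamma=\mathbf I_N\oplus(-\mathbf I_n)$ and $\mathbf V=\sum_i\mathbf H_i\otimes\ell_i$. We have $\mathbf W_0=\boldsymbol\Gamma+\mathcal S(\boldsymbol\Gamma)$ and $\mathbf V^*\mathbf M\mathbf V=\mathcal S(\mathbf M)$. Therefore
$$
\mathbf W_{\rm f}=(\mathbf I+\boldsymbol\Gamma\mathbf V)^*\,\boldsymbol\Gamma\,(\mathbf I+\boldsymbol\Gamma\mathbf V). \tag{16}
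$$
For block-diagonal $\mathbf M$, we also have $((\boldsymbol\Gamma\mathbf V)^j)^*\mathbf M(\boldsymbol\Gamma\mathbf V)^j=\mathcal S^j(\mathbf M)$. The Neumann series of $(\mathbf I+\boldsymbol\Gamma\mathbf V)^{-1}$ thus converges geometrically, and $\|\mathbf W_{\rm f}^{-1}\|\le K$. By (F1), $\|\mathbf W^{-1}\|\le K$ w.h.p.

Since $\mathbf V^*$ annihilates $\mathbf e\otimes\Omega$ and $\boldsymbol\Gamma\mathbf e=\mathbf e$, (16) gives
$$
\mathbf x_{\rm f}:=\mathbf W_{\rm f}^{-1}(\mathbf e\otimes\Omega)=\sum_{j\ge0}(-\boldsymbol\Gamma\mathbf V)^j(\mathbf e\otimes\Omega).
$$
The terms lie in mutually orthogonal levels of the Fock space. Hence $\langle\mathbf e\otimes\Omega,\mathbf x_{\rm f}\rangle=1$ and
$$
\langle\mathbf x_{\rm f},(\mathbf D\oplus\mathbf 0)\mathbf x_{\rm f}\rangle=\sum_{j\ge0}\mathbf e^{\mathrm H}\Phi^j(\mathbf D)\mathbf e\le\frac{\mathbf e^{\mathrm H}\mathbf D\mathbf e}{1-\theta_n}.
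$$

To transfer these values to $\mathbf W$, fix a small $\eta>0$ and put $\mathbf Z=\eta(\mathbf D\oplus\mathbf 0)+\eta^2\mathbf I$. When $\|\mathbf W^{-1}\|\le K$,
$$
\mathbf e^{\mathrm H}(\mathbf W-\mathrm i\mathbf Z)^{-1}\mathbf e=\mathbf e^{\mathrm H}\mathbf x+\mathrm i\eta\,\mathbf x^{\mathrm H}\mathbf D\mathbf x+O(\eta^2),
$$
where $\mathbf e^{\mathrm H}\mathbf x$ is real. The same expansion holds in the free model. By the Gaussian Poincaré inequality, the left side has variance at most $v^2\eta^{-8}\to0$. By (F2), it therefore differs from its free counterpart by $o_P(1)$. Compare real parts, compare imaginary parts divided by $\eta$, and let $\eta\to0$ after $n\to\infty$. This proves (15). ∎

**Lemma 3.** *Suppose that Assumption 1 holds, $d_{\mathbf T}/n\to\delta_0<1$, $\liminf\mathrm{Tr}(\mathbf C(\mathbf R+\mathbf T)^{-1})/n>0$ and $\hat\sigma^2/\sigma^2\to1$. Then the estimates (8) exist w.h.p., and*
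$$
\max_{l\le n}\frac{|\hat\tau_l-\tau_l|}{1+\tau_l}=o_P(1).
$$

*Proof:* Whiten the snapshots by $(\mathbf R+\mathbf T)^{-1/2}$, and mark whitened quantities with a tilde. Given the textures, $\tilde{\mathbf y}_l$ has CM $\tau_l\mathbf A_0+\mathbf B_0$, where $\mathbf D_0=\mathbf A_0+\mathbf B_0\preceq\mathbf I$ has trace $d_{\mathbf T}$. The loading becomes $\mathbf I-\mathbf D_0$.

We first show that $\max_l\|\widetilde{\mathbf G}_l\|\le K$ w.h.p. Choose $\eta>0$ so small that
$$
\frac{\delta_0}{1-\eta}+\eta<\mathbb P(\eta\le\tau\le1/\eta).
$$
Let $\mathbf Y$ have the columns $\tilde{\mathbf y}_j/\sqrt n$ for which $\eta\le\tau_j\le1/\eta$. Let $\mathbf Y_l$ be $\mathbf Y$ with snapshot $l$ omitted, if present. Condition (14) holds, so $\|\mathbf Y\|\le K$ w.h.p.

Let $\mathcal V$ be the span of the eigenvectors of $\mathbf D_0$ with eigenvalues above $1-\eta$. Its dimension $k$ is at most $d_{\mathbf T}/(1-\eta)$. Hence w.h.p. every $\mathbf Y_l$ has $n_l\ge k+\eta n$ columns. Condition on such textures. For a unit vector $\mathbf v\in\mathcal V$, the entries of $\mathbf Y_l^{\mathrm H}\mathbf v$ are independent complex Gaussians of variance at least $\eta(1-\eta)/n$. Therefore, for $0<t<1$,
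$$
\mathbb P(\|\mathbf Y_l^{\mathrm H}\mathbf v\|\le2t)\le\frac1{n_l!}\Big(\frac{4t^2n}{\eta(1-\eta)}\Big)^{n_l}\le(Kt^2)^{n_l}.
$$
The unit sphere of $\mathcal V$ has a $t/K$-net of size at most $(3K/t)^{2k}$. A union bound over the net and over $l$ gives at most $nK^nt^{2\eta n}$, which tends to zero for a small fixed $t$. So w.h.p. $\|\mathbf Y_l^{\mathrm H}\mathbf v\|\ge t\|\mathbf v\|$ for all $l$ and all $\mathbf v\in\mathcal V$.

For $\mathbf v=\mathbf v_1+\mathbf v_2\in\mathcal V\oplus\mathcal V^\perp$, we have
$$
\mathbf v^{\mathrm H}\widetilde{\mathbf G}_l^{-1}\mathbf v\ge\|\mathbf Y_l^{\mathrm H}\mathbf v\|^2+\eta\|\mathbf v_2\|^2,\qquad t\|\mathbf v_1\|\le\|\mathbf Y_l^{\mathrm H}\mathbf v\|+K\|\mathbf v_2\|.
$$
These give the claimed bound.

Next, $\widetilde{\mathbf G}_l$ is independent of snapshot $l$. When its norm is at most $K$, the form $\tilde{\mathbf y}_l^{\mathrm H}\widetilde{\mathbf G}_l\tilde{\mathbf y}_l/(1+\tau_l)$ is conditionally a weighted sum of independent exponential variables. The weights are at most $K$ and sum to at most $Kn$. By Bernstein's inequality, the form deviates from its mean by more than $n^{3/4}$ with probability at most $2e^{-\sqrt n/K}$. Also, $\widetilde{\mathbf G}_l-\widetilde{\mathbf G}$ has rank one and norm at most $K$, and $\mathrm{Tr}(\mathbf B_0\widetilde{\mathbf G})=\sigma^2\mathrm{Tr}\,\mathbf G\le Kn$. Thus, uniformly in $l$,
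$$
\gamma_l=p\,\tau_l+(1+\tau_l)\,o_P(1),\qquad p=\mathrm{Tr}(\mathbf A_0\widetilde{\mathbf G})/n.
$$
Finally, $(\mathrm{Tr}\,\mathbf A_0)^2\le np\,\mathrm{Tr}(\mathbf A_0\widetilde{\mathbf G}^{-1})$ and $\mathbb E\widetilde{\mathbf G}^{-1}=\mathbf I$. Markov's inequality gives $1/p=O_P(1)$. Since $\bar\tau\to1$, the lemma follows. ∎

**Lemma 4.** *Under Assumption 1, let $\mathbf w^\circ$ be any candidate chosen independently of the validation snapshots. Then $\mathrm{SINR}(\widehat{\mathbf w})\ge(1-o_P(1))\,\mathrm{SINR}(\mathbf w^\circ)$.*

*Proof:* Condition on the first $n$ snapshots and on $\mathbf w^\circ$. For each candidate, $\mathcal J_{\mathrm V}(\mathbf w)/\mathbf w^{\mathrm H}\mathbf R\mathbf w$ is an average of $m$ independent copies of $u_a(\tau)E$. Here $a=\mathbf w^{\mathrm H}\mathbf C\mathbf w/\mathbf w^{\mathrm H}\mathbf R\mathbf w$, and $E$ is standard exponential and independent of $\tau$. These variables have mean one and are dominated by the integrable variable $(1+\tau)E$. The average for $\mathbf w^\circ$ is therefore $1+o_P(1)$.

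Given $\eta>0$, choose $M$ such that $\mathbb E\min(u_aE,M)\ge1-\eta$ for all $a$. By Hoeffding's inequality, each average is below $1-2\eta$ with probability at most $e^{-2m\eta^2/M^2}$. There are $\exp(O(L^{1/4}))$ candidates and $m\ge\sqrt L$, so w.h.p. no average is below $1-2\eta$. The claim follows from $\mathcal J_{\mathrm V}(\widehat{\mathbf w})\le\mathcal J_{\mathrm V}(\mathbf w^\circ)$, because all candidates have unit gain. ∎

We now prove the theorem. Take any sequence of admissible parameters, and let $\mathbf T$ attain the maximum in (9). We may assume $\kappa d_{\mathbf T}/L\le1-\varepsilon$, since otherwise (9) is trivial. It suffices to prove the assertion along a subsequence of every such sequence.

**Normalization.** Put $J=\mathbf w_{\mathbf T}^{\mathrm H}\mathbf R\mathbf w_{\mathbf T}$ and $\mu_0=\mathbf w_{\mathbf T}^{\mathrm H}\mathbf T\mathbf w_{\mathbf T}$. Replacing $\mathbf T$ by $\mathbf T'=\mathbf T-\mu_0\mathbf s\mathbf s^{\mathrm H}$ in (5) only shifts $\mu$. By the matrix inversion lemma, $\mathbf R'=\mathbf R+\mathbf T'$ satisfies
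$$
\mathbf R'^{-1}=(\mathbf R+\mathbf T)^{-1}+\Big(\frac1J-\frac1{J+\mu_0}\Big)\mathbf w_{\mathbf T}\mathbf w_{\mathbf T}^{\mathrm H}\succ\mathbf 0. \tag{17}
$$
In particular $\mathbf R'^{-1}\mathbf s=\mathbf w_{\mathbf T}/J$. Define
$$
\mathbf A=\mathbf R'^{-1/2}\mathbf C\mathbf R'^{-1/2},\quad\mathbf B=\sigma^2\mathbf R'^{-1},\quad\mathbf D=\mathbf A+\mathbf B,\quad\mathbf e=\sqrt J\,\mathbf R'^{-1/2}\mathbf s,
$$
and $\mathbf y_l'=\mathbf R'^{-1/2}\mathbf y_l$. Then $\|\mathbf e\|=1$, $\mathbf e^{\mathrm H}\mathbf D\mathbf e=1$, and
$$
\frac{\mathrm{SINR}(\mathbf R'^{-1/2}\mathbf x)}{\mathrm{SINR}(\mathbf w_{\mathbf T})}=\frac{|\mathbf e^{\mathrm H}\mathbf x|^2}{\mathbf x^{\mathrm H}\mathbf D\mathbf x}. \tag{18}
$$

By (17), $\mathbf D$ is similar to $\mathbf R^{1/2}(\mathbf R+\mathbf T)^{-1}\mathbf R^{1/2}$ plus a positive-semidefinite term of rank and norm at most one. Hence $\mathbf D\preceq\mathbf I+\mathbf v\mathbf v^{\mathrm H}$ for a unit vector $\mathbf v$. Likewise, $\mathrm{Tr}\,\mathbf D$ and $\mathrm{Tr}\,\mathbf A$ are within one of $d_{\mathbf T}$ and $\mathrm{Tr}(\mathbf C(\mathbf R+\mathbf T)^{-1})$, respectively. Pass to a subsequence along which
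$$
\delta_*=\mathrm{Tr}\,\mathbf D/n\to\delta_0<1/\kappa,\qquad a_*=\mathrm{Tr}\,\mathbf A/\mathrm{Tr}\,\mathbf D\to a_0.
$$

Fix $\theta\in(\kappa\delta_0,\kappa\delta_0+\varepsilon/2)$, and take grid points $\delta\to\delta_0$. By (18) and Lemma 4, it suffices to find a candidate proportional to $\mathbf R'^{-1/2}\mathbf x$ with $\mathbf x$ satisfying (15). Lemma 2 holds along every sequence with fixed $K$ and $\theta$, so we may apply it conditionally on the textures.

**Case 1: $\delta_0a_0>0$.** Choose grid points $\hat\sigma^2$ with $\hat\sigma^2/\sigma^2\to1$. By Lemma 3, there are positive numbers $\epsilon_n\to0$ such that w.h.p. $|\hat\tau_l-\tau_l|\le\epsilon_n(1+\tau_l)$ for all $l$. Let $b_0$ correspond to $a_0$ in Lemma 1. Choose grid points $b\to b_0$ and $a\to a_0$ with $1-a\ge\sqrt{\epsilon_n}$. Since $a$, $b$ and $1-b$ stay away from zero, $f=f_{a,b}$ satisfies
$$
(1+\tau)f(\tau)\le K,\qquad(1+\tau)^2|f'(\tau)|\le\frac K{1-a}. \tag{19}
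$$

Set $\psi_l=f(\tau_l)/\overline{\tau f(\tau)}$. By (19), the variables $\tau f$, $f^2u_{a_*}$ and $f^2u_{a_*}\tau$ are uniformly bounded. The law of large numbers, bounded convergence and (7) give, in probability,
$$
\overline{\tau f}\to\mathcal I(a_0,b_0),\qquad\overline{\psi^2u_{a_*}},\ \ \overline{\psi^2u_{a_*}\tau}\ \to\ \frac1{\mathcal I(a_0,b_0)}\le\kappa. \tag{20}
$$
The derivative bound in (19) then gives
$$
\max_l\,(1+\tau_l)|\hat\psi_l-\psi_l|=O_P(\sqrt{\epsilon_n}). \tag{21}
$$

Let $\mathbf X$ have columns $\sqrt{\psi_l/n}\,\mathbf y_l'$, so that $\boldsymbol\Sigma_l=\psi_l(\tau_l\mathbf A+\mathbf B)/n$. Then
$$
\sum_l\boldsymbol\Sigma_l=\mathbf A+\bar\psi\mathbf B,\qquad\mathrm{Tr}\,\boldsymbol\Sigma_l=\delta_*\psi_lu_{a_*}(\tau_l),
$$
and by (20), w.h.p.,
$$
\sum_l(\mathrm{Tr}\,\boldsymbol\Sigma_l)\boldsymbol\Sigma_l=\delta_*\Big(\overline{\psi^2u_{a_*}\tau}\,\mathbf A+\overline{\psi^2u_{a_*}}\,\mathbf B\Big)\preceq\theta\mathbf D.
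$$
The other hypotheses of Lemma 2 follow from (19). Moreover,
$$
\mathbf R'^{-1/2}\big(\mathbf T'+\sigma^2(1-\bar\psi)\mathbf I\big)\mathbf R'^{-1/2}=\mathbf I-\sum_l\boldsymbol\Sigma_l.
$$
So $\mathbf W$ is the whitened matrix of the first two lines of (5), formed with $\mathbf T'$ and the true parameters.

Let $\widehat{\mathbf W}$ be the same matrix formed with $\hat\tau_l,\hat\psi_l,\hat\sigma^2,\delta,a$. Its diagonal blocks differ from those of $\mathbf W$ by $o_P(1)$, by (19), (21) and $\|\mathbf B\|\le2$. The off-diagonal difference is
$$
\Big[\frac{\mathbf y_l'}{\sqrt{n(1+\tau_l)}}\Big]_{l\le n}\ \mathrm{diag}\Big(\sqrt{1+\tau_l}\,\big(\hat\psi_l^{1/2}-\psi_l^{1/2}\big)\Big).
$$
The first factor satisfies (14), so its norm is bounded w.h.p. The second has norm $o_P(1)$ by (21). Lemma 2 therefore applies. It shows that w.h.p. (5) has a unique solution, with $\mathbf w\propto\mathbf R'^{-1/2}\mathbf x$ and $\mathbf x$ satisfying (15).

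**Case 2: $\delta_0a_0=0$.** Now $\mathrm{Tr}\,\mathbf A/n\to0$, and we use the candidate from $\mathbf S/(1-\delta)+\mathbf T$. Choose $M_n\to\infty$ with $M_n\le\log n$ and $M_n\mathrm{Tr}\,\mathbf A/n\to0$. Put $\psi_l=\mathbf 1\{\tau_l\le M_n\}$, and define $\mathbf X$ and $\boldsymbol\Sigma_l$ as above.

Both $\bar\psi$ and $\overline{\psi\tau}$ tend to one in probability, and $\mathrm{Tr}\,\boldsymbol\Sigma_l=\psi_l(\delta_0+o(1))$ uniformly in $l$. Since $\delta_0<\theta$, Lemma 2 applies to the matrix $\widehat{\mathbf W}$ with diagonal blocks $\mathbf I-\mathbf D$ and $-\mathrm{diag}(1-\delta\psi_l)$ and the same off-diagonal blocks as $\mathbf W$. Its Schur complement
$$
\mathbf Q=\mathbf I-\mathbf D+\mathbf X\mathbf X^{\mathrm H}/(1-\delta)
$$
thus has a bounded inverse w.h.p., and $\mathbf x=\mathbf Q^{-1}\mathbf e$ satisfies (15).

The form $\mathbf Q$ is nonnegative on $\mathbf e^\perp$, because $\mathbf T\succeq\mathbf 0$. The vector $\mathbf x$ is $\mathbf Q$-orthogonal to $\mathbf e^\perp$, and w.h.p. $\mathbf x^{\mathrm H}\mathbf Q\mathbf x=\mathbf e^{\mathrm H}\mathbf x>0$. Hence $\mathbf Q\succeq\mathbf I/K$ w.h.p.

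The actual candidate corresponds to $\mathbf x'=(\mathbf Q+\mathbf E)^{-1}\mathbf e$, where
$$
\mathbf E=\frac1{n(1-\delta)}\sum_{\tau_l>M_n}\mathbf y_l'\mathbf y_l'^{\mathrm H}.
$$
Given the textures, $\mathbf E$ is independent of $\mathbf x$. Its conditional mean has norm $o_P(1)$, since $\mathbb E\tau<\infty$. Therefore
$$
\|\mathbf x-\mathbf x'\|^2/K\le\mathbf x^{\mathrm H}\mathbf E(\mathbf Q+\mathbf E)^{-1}\mathbf E\mathbf x\le\mathbf x^{\mathrm H}\mathbf E\mathbf x=o_P(1).
$$
So $\mathbf x'$ satisfies (15) as well, and Theorem 1 is proved. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

As in [15], we reduce beamforming to estimation of the optimal weight. Rescale the data so that $\sigma^2=1-a$. Let $p=N-1$, let $\mathbf s$ be the first coordinate vector, and consider
$$
\mathbf C=a\mathbf I+\begin{bmatrix}0&\mathbf h^{\mathrm H}\\\mathbf h&\mathbf 0\end{bmatrix},\qquad\mathbf h\in\mathbb C^p,\quad\|\mathbf h\|\le\eta a.
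$$
These matrices are positive definite. The weight $\mathbf w=(1;-\hat{\mathbf h})$ has output power $1-\|\mathbf h\|^2+\Delta$, where $\Delta=\|\hat{\mathbf h}-\mathbf h\|^2$. Projecting $\hat{\mathbf h}$ onto the ball of radius $\eta a$ gives an estimator with squared error $\Delta'\le\min(\Delta,4\eta^2)$. Hence
$$
1-\mathrm{SL}(\mathbf w)\ge\frac{\Delta}{1+\Delta}\ge\frac{\Delta'}{1+4\eta^2}. \tag{22}
$$
A weight with zero gain has loss one, and satisfies (22) with $\hat{\mathbf h}=\mathbf 0$.

Given $\tau$, a snapshot has CM $\mathbf R_\tau\succeq(1-\eta)u_a(\tau)\mathbf I$. The derivative $\dot{\mathbf R}_\tau$ in any real coordinate of $\mathbf h$ has squared Frobenius norm $2\tau^2$. The Fisher information of the $L$ pairs $(\tau_l,\mathbf y_l)$ for that coordinate is therefore
$$
L\,\mathbb E\,\mathrm{Tr}\big[(\mathbf R_\tau^{-1}\dot{\mathbf R}_\tau)^2\big]\le\frac{2L\,\mathcal I(a,a)}{(1-\eta)^2}.
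$$

Give the $2p$ real coordinates independent priors with density $t^{-1}\cos^2(\pi x/2t)$ on $[-t,t]$, where $t=\eta a/\sqrt{2p}$. Each prior has information $\pi^2/t^2$. The van Trees inequality [19] bounds the Bayes mean squared error of a scalar parameter below by the reciprocal of the sum of the mean data information and the prior information. Applying it to each coordinate, conditionally on the others, gives
$$
\mathbb E\Delta'\ge2p\left[\frac{2L\,\mathcal I(a,a)}{(1-\eta)^2}+\frac{2p\pi^2}{\eta^2a^2}\right]^{-1}.
$$
Together with (22), this proves (11).

The upper bound in Corollary 1 follows from (10), since $0\le\mathrm{SL}\le1$. From (11),
$$
\liminf_{c\to0}\frac{\mathcal M_-(c)}c\ge\frac{(1-\eta)^2}{(1+4\eta^2)\,\mathcal I(a,a)}.
$$
Letting $\eta\to0$ and optimizing over $a$ gives the limit $\kappa$.

For the remaining bound, $u_a\le2u_{1/2}$ implies $\mathcal I(\frac12,\frac12)\le4/\kappa$. Taking $a=\eta=\frac12$ in (11) yields
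$$
\mathcal M_-(c)\ge\frac1{32\,(1/(\kappa c)+\pi^2)}\ge\frac{\min(1,\kappa c)}{350}.\qquad∎
$$

## Appendix D: Proof of Theorem 3

Fix $N$ and let $r=\lfloor\phi N\rfloor$. Define
$$
\mathcal F(\mathbf M)=N\,\mathbb E\frac{\mathbf y\mathbf y^{\mathrm H}}{\mathbf y^{\mathrm H}\mathbf M^{-1}\mathbf y},
$$
with the integrand set to zero for singular $\mathbf M$. The integrand lies between $\mathbf 0$ and $\mathbf M$. At each $\mathbf M\succeq\mathbf 0$ it is almost surely continuous, since $\mathbf y$ almost surely avoids any given proper subspace. The strong law of large numbers therefore holds uniformly on the compact set $\{\mathbf M\succeq\mathbf 0:\mathrm{Tr}\,\mathbf M=1\}$.

It follows that, almost surely, every limit point of trace-normalized solutions of (3), along any sequence of shrinkage factors, satisfies
$$
\mathbf M=(1-\rho)\mathcal F(\mathbf M)+\rho'\mathbf I \tag{23}
$$
for some $\rho\in[0,1]$ and $\rho'\ge0$. A singular solution would equal $\rho'\mathbf I$ and hence vanish. Thus $\mathbf M\succ\mathbf 0$, and it suffices to bound $\mathrm{SL}(\mathbf M^{-1}\mathbf s)$.

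We claim that $\mathbf M=\lambda_1\mathbf P+\lambda_0(\mathbf I-\mathbf P)$. This is clear if $\rho=1$. Otherwise, let $\mathbf U$ be a unitary matrix commuting with $\mathbf P$. Then $\mathbf M'=\mathbf U\mathbf M\mathbf U^{\mathrm H}$ also solves (23). Let $t$ be minimal with $\mathbf M\preceq t\mathbf M'$. Equality of the traces gives $t\ge1$. If $\mathbf M\ne t\mathbf M'$, then
$$
t\mathbf M'-\mathbf M=(1-\rho)\big(\mathcal F(t\mathbf M')-\mathcal F(\mathbf M)\big)+(t-1)\rho'\mathbf I\succ\mathbf 0,
$$
contradicting minimality. Hence $\mathbf M=\mathbf M'$ for every such $\mathbf U$, which proves the claim.

Put $h=(N+1)\lambda_0/\lambda_1$, which would equal one if $\mathbf M\propto\mathbf R$. Fix $g\in(1,g_\phi)$. We show that $h\ge g$ for all sufficiently large $N$. If $\lambda_0\ge\lambda_1$, then $h\ge N+1$. Suppose instead that $\lambda_0<\lambda_1$, so that $\rho<1$. Multiplying (23) by $\mathbf M^{-1}$ and taking normalized traces on the two blocks gives
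$$
(1-\rho)\frac{N\beta(h)}{N-r}+\frac{\rho'}{\lambda_0}=1=(1-\rho)\frac{N(1-\beta(h))}r+\frac{\rho'}{\lambda_1},
$$
where
$$
\beta(h)=\mathbb E\,\frac{\|\mathbf z_0\|^2}{\|\mathbf z_0\|^2+h\frac{N\tau+1}{N+1}\|\mathbf z_1\|^2}.
$$
Here $\mathbf z_0\in\mathbb C^{N-r}$ and $\mathbf z_1\in\mathbb C^r$ are standard Gaussian vectors, independent of each other and of $\tau$. Since $\rho'/\lambda_0\ge\rho'/\lambda_1$, we obtain $\beta(h)\le1-r/N$. On the other hand, bounded convergence and (12) give, as $N\to\infty$,
$$
\beta(g)\to(1-\phi)\,\mathbb E(1-\phi+\phi g\tau)^{-1}>1-\phi.
$$
As $\beta$ is decreasing, $h\ge g$ once $N$ exceeds a threshold depending only on $F$, $\phi$ and $g$.

Choose $\mathbf s$ so that $\mathbf R^{-1/2}\mathbf s$ is a unit vector whose projection on the range of $\mathbf P$ has squared norm $1/(1+g)$. Then
$$
\mathrm{SL}(\mathbf M^{-1}\mathbf s)=\frac{(h+g)^2}{(1+g)(h^2+g)}\le\frac{4g}{(1+g)^2},
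$$
because the middle expression decreases in $h\ge1$. Taking $g$ close to $g_\phi$ proves (13).

Finally, suppose $g_\phi\to g_1<\infty$ along a sequence $\phi\to1$. Fatou's lemma in (12) gives $\mathbb E\tau^{-1}\le g_1$. ∎
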